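# The Round Complexity of Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *Stackelberg game* (SG), a leader who does not know the follower's payoffs can learn an optimal commitment by sampling best responses. With $m$ leader's actions, $n$ follower's actions and $L$-bit payoffs, Bacchiocchi et al. (2024) do so with probability $1-\zeta$ from $\widetilde O\big(n^2(m^7L\log(1/\zeta)+\binom{m+n}{m})\big)$ samples, taken in long sequential chains. We strengthen their theorem by also controlling the number of *rounds* in which the samples are taken. Our first algorithm uses fewer samples than theirs and only $O(n(L+\log(mn/\zeta)))$ rounds. Our second algorithm is deterministic. Given a large enough budget of $Q$ samples, it uses $O(\lceil d^2L/\log Q\rceil)$ rounds, where $d=\min\{m,n\}$. We prove matching lower bounds in three regimes. The optimal number of rounds is $\Theta(\lceil L/\log Q\rceil)$ when either $m$ or $n$ is fixed, $\Theta(nL/\log Q)$ when $n\le m$ and $Q\le 2^L$, and $\Theta(\lceil m^2L/\log Q\rceil)$ when $n$ is large.

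## 1 Introduction

Stackelberg games model interactions in which one player, the *leader*, commits to a mixed strategy and the other, the *follower*, best responds. When payoffs are known, an optimal commitment can be computed by linear programming (Conitzer and Sandholm, 2006). When the follower's payoffs are unknown, the leader has to try out commitments and observe the responses.

The number of such *samples* was studied by Letchford et al. (2009) and Peng et al. (2019). Bacchiocchi et al. (2024) removed the assumptions on volumes, degeneracy and tie-breaking made in those works. Their bound is polynomial whenever $m$ or $n$ is fixed.

All these algorithms are highly sequential. This matters when a leader can try many commitments at once, for instance at different sites, but has to wait for the responses. The duration of learning is then the number of batches, or *rounds*. We are not aware of earlier bounds on this quantity.

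We give two algorithms that trade samples for rounds through an integer parameter $b\ge1$. Let
$$d:=\min\{m,n\},\qquad \Phi:=\binom{n-1+\lfloor m/2\rfloor}{n-1}\le\binom{m+n}{m}.$$
For constant failure probability, the guarantees compare as follows.

| | Samples | Rounds |
|---|---|---|
| Bacchiocchi et al. (2024) | $\widetilde O\big(n^2(m^7L+\binom{m+n}{m})\big)$ | $\widetilde O(n^2m^6L)$, by direct batching |
| Theorem 4.2 | $O(\Phi+2^bmnL)$ | $O\big(n\lceil (L+\log(mn))/b\rceil\big)$ |
| Theorem 5.2 | $2^b(m+n)\,\Phi\,(dL)^{O(d)}$ | $O(\lceil d^2L/b\rceil)$ |

With $b=1$, Theorem 4.2 implies the main theorem of Bacchiocchi et al. for all parameter values. Theorem 6.2 gives lower bounds for randomized algorithms, and Corollary 6.3 identifies three regimes in which they match our upper bounds. In particular, the optimal dependence on $d$ is linear in one regime and quadratic in another.

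## 2 Preliminaries

Let $m,n\ge2$. Each follower's action $j\in[n]$ has a payoff vector $u_j\in[0,1]^m$ for the follower and $c_j\in[0,1]^m$ for the leader. We write $w_{jk}:=u_j-u_k$. For nonempty $J\subseteq[n]$ and $j\in J$, let
$$f_J(p):=\max_{k\in J}u_k\cdot p,\qquad \mathcal P^J_j:=\{p\in\Delta_m: u_j\cdot p=f_J(p)\}.$$
We omit $J$ when $J=[n]$, so $\mathcal P_j$ is the best-response region of $j$. A *$J$-vertex* is a vertex of one of the polytopes $\mathcal P_j^J$.

A call to $\texttt{Oracle}(p)$ returns a best response $j$ to $p$, with ties broken in the leader's favor. The leader then gets $u_\ell(p):=c_j\cdot p$. An *optimal commitment* maximizes $u_\ell$. As in the main theorem of Bacchiocchi et al. (2024, footnote 3), the vectors $u_j$ are pairwise distinct. We make no other non-degeneracy assumption. Logarithms are in base 2.

**Learning in rounds.** The leader knows $m,n,L$ and the vectors $c_j$. A *sample* is a call to $\texttt{Oracle}$. A *round* is a batch of samples chosen using only the answers from earlier rounds. We let $R^*(Q)\ge1$ be the least number of rounds in which a randomized algorithm with at most $Q$ samples finds an optimal commitment with probability at least $1/2$ in every game. We do not charge for local computation.

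**On the representation of numbers.** Each follower's payoff is a fraction whose numerator and denominator together take at most $L$ bits. It therefore lies in the set $\mathbb F$ of fractions in $[0,1]$ with denominator below $2^L$, and $|\mathbb F|\le4^L$. In particular, $n\le 4^{mL}$.

Let $\mathcal W$ be the set of nonzero differences of vectors in $\mathbb F^m$. We identify a nonzero vector $p\ge0$ with the strategy $p/\|p\|_1$. A positive vector is *generic* if it lies on no hyperplane $w^\perp$ with $w\in\mathcal W$. These hyperplanes split the generic strategies into *chambers*. On each chamber the best response is unique and constant.

Let $a(p)$ be the best response to $p$ whose vector $u_j$ is lexicographically largest. For a small enough rational $\eta>0$, depending only on $p$ and $\mathcal W$, the point $p+(\eta,\eta^2,\dots,\eta^m)$ is generic and has best response $a(p)$. Thus *evaluating $a(p)$ costs one sample, taken at a generic point*. By Lemma C.2, every generic sample can be replaced by an equivalent one of bit-complexity polynomial in $m$ and $L$.

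## 3 State of the art of learning in Stackelberg games

### 3.1 The guarantee by Bacchiocchi et al. (2024)

Their Theorem 4.3 finds an optimal commitment with probability at least $1-\zeta$ from $\widetilde O\big(n^2(m^7L\log(1/\zeta)+\binom{m+n}{m})\big)$ samples. The algorithm handles one best-response region at a time. It maintains an outer approximation of the region and samples near its vertices. Whenever an answer is unexpected, it learns a new separating hyperplane by binary search.

### 3.2 Why that algorithm needs many rounds

There are three sources of sequentiality.

- Boundary points are computed exactly, by searches of length $\widetilde O(m^6L)$.
- Up to $n^2$ hyperplanes are learned one after another.
- Follower's actions are discovered one at a time.

Section 4 removes the first two. Section 5 removes the third.

## 4 Learning an optimal commitment one action at a time

We grow a set $J$ of follower's actions together with a spanning tree on $J$. For each tree edge $\{j,k\}$, we know $w_{jk}$ up to a positive factor. To enlarge the tree, *any* hyperplane between $J$ and its complement will do. This freedom lets us use one that can be measured at low precision, in all coordinates at once. The remaining unknowns are the $|J|-1$ factors, which carry only $O(nL)$ bits in total.

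### 4.1 `Learn-By-Attaching`

Let $j_0$ be the first action placed in $J$. A tuple $\hat u=(\hat u_j)_{j\in J}$ *predicts*, at a point $p$, the maximizer of $\hat u_j\cdot p$ over $j\in J$. The set $\mathcal S$ of *hypotheses* consists of the tuples such that:

- $\hat u_{j_0}=0$, and $\hat u_j-\hat u_k\in\mathcal W$ for all $j\ne k$;
- $\hat u_j-\hat u_k$ is a positive multiple of $w_{jk}$ for every tree edge $\{j,k\}$;
- $\hat u$ correctly predicts every past sample whose answer is in $J$.

Predictions at generic points are unique, and $\mathcal S$ always contains $(u_j-u_{j_0})_{j\in J}$.

A pair $\{j,k\}$ is *adjacent* for $\hat u$ if $\hat u$ predicts $j$ and $k$ at two generic points separated by exactly one hyperplane of $\mathcal W$. To *test* the pair, we sample these two points. If both predictions are correct, the pair is *confirmed* from then on.

> **Algorithm 1** (`Learn-By-Attaching`). Set $J\gets\{a(\mathbf 1)\}$ and $h\gets\lceil\Phi/n\rceil$. Keep a hypothesis $\hat u$, and replace it between iterations only if it is no longer in $\mathcal S$. In each iteration, execute the first rule that applies.
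>
> 1. If some past answer is outside $J$, call `Attach`, which adds one action and one tree edge.
> 2. If some adjacent pairs are unconfirmed, test $h$ of them in one round (all of them, if fewer). If a prediction is wrong, call `Calibrate` on one such sample.
> 3. If $J=[n]$, maximize $c_j\cdot p$ over each region $j$ of $\hat u$, and return the best solution.
> 4. If some $J$-vertices are unmarked, evaluate $a$ at $h$ of them in one round (all of them, if fewer). Mark those whose answer is in $J$.
> 5. Call $\texttt{Oracle}$ at all $J$-vertices in one round, and return the best one.

Rules 3–5 can be carried out because of the following lemma.

**Lemma 4.1.** *If all pairs adjacent for $\hat u\in\mathcal S$ are confirmed, then the regions of $\hat u$ are the polytopes $\mathcal P_j^J$. At most $3\Phi$ pairs are ever confirmed.*

Together with the guarantees for the two subroutines below, this gives our first theorem.

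**Theorem 4.2.** *Let $\zeta\in(0,1)$ and let $b\ge1$ be an integer. With probability at least $1-\zeta$, Algorithm 1 returns an optimal commitment using*
$$O\big(\Phi+2^bn(mL+\log(1/\zeta))\big)\ \text{ samples in }\ O\Big(n\Big\lceil\frac{L+\log(mn/\zeta)}{b}\Big\rceil\Big)\ \text{ rounds.}$$

### 4.2 `Attach`

This procedure follows a random ray until the answer enters or leaves $J$. With high probability, the crossing point is far from all other separating hyperplanes, relative to the distance traveled. Around that point the oracle behaves like a single halfspace. Set
$$N:=\lceil n^5/\zeta\rceil,\qquad\gamma:=2^{-8L-2}/N,\qquad\varepsilon:=2^{-14L-5}\gamma/m.$$
Let $B=(mL)^{O(1)}$ be as in Lemma C.2. Let $\mathcal R$ be the set of fractions whose numerator and denominator are at most $2^{4L}$ in absolute value.

> **Algorithm 2** (`Attach`). The input consists of past samples $x,y$ with $a(x)\in J$ and $a(y)\notin J$. Replace both by their representatives from Lemma C.2.
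>
> 1. Draw $\xi$ uniformly from $\{1+i/N:0\le i<N\}^m$. If $a(\xi)\in J$, set $x\gets y$.
> 2. Take rationals $0<t_0<\dots<t_s$ with $t_0\le2^{-B}/(4m)$, $t_s\ge2/\gamma$, consecutive ratios at most $1+\varepsilon$, all $x+t_i\xi$ generic, and $s=O(\varepsilon^{-1}(B+\log(m/\gamma)))$.
> 3. By $2^b$-ary search, find consecutive values $t<t'$ such that exactly one of $j:=a(x+t\xi)$ and $k:=a(x+t'\xi)$ is in $J$.
> 4. For $\|v\|_1=1$, let $\operatorname{sg}(v)$ be $+$ if $a(x+t\xi+t\gamma v/2)=j$, and $-$ otherwise. In one round, find $g\in[m]$ and $\sigma\in\{\pm1\}$ with $\operatorname{sg}(-\sigma e_g)=-$. Set $\rho_g\gets\sigma$.
> 5. For all $i\ne g$ in parallel, find $\rho_i\in\mathcal R$ by $2^b$-ary search. For a midpoint $\tau$ of consecutive elements of $\mathcal R$, declare $\rho_i>\tau$ exactly when $\operatorname{sg}\big((e_i-\tau\sigma e_g)/(1+|\tau|)\big)=+$.
> 6. Add the new action to $J$ and the edge $\{j,k\}$, with direction $\rho$, to the tree.

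**Lemma 4.3.** *With probability at least $1-\zeta/n$, Algorithm 2 completes and $\rho$ is a positive multiple of $w_{jk}$. It uses $O(2^b(mL+\log(1/\zeta)))$ samples in $O(\lceil(L+\log(mn/\zeta))/b\rceil)$ rounds.*

### 4.3 `Calibrate`

Suppose that $\hat u$ wrongly predicts $j$ at a sample $y$, and let $x$ be a past sample with answer $j$. The hyperplanes of $\mathcal W$ cut $[x,y]$ into intervals $I_0,\dots,I_s$ of generic points, listed starting from $x$. For $\hat v\in\mathcal S$, let $\kappa(\hat v)$ be the last index at which $\hat v$ predicts $j$.

> **Algorithm 3** (`Calibrate`). As long as no answer outside $J$ has been received, repeat the following round.
>
> 1. Sort $\mathcal S$ by $\kappa$. Select the values of $\kappa$ at ranks $\lceil i|\mathcal S|/2^b\rceil$ for $i\in[2^b]$.
> 2. For each selected $\kappa$, sample one point of $I_\kappa$ and one of $I_{\kappa+1}$.
> 3. Return if, for some selected $\kappa$, the first answer is $j$ and the second is not.

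**Lemma 4.4.** *Each round of Algorithm 3 except the last divides $|\mathcal S|$ by at least $2^b$. When the procedure ends, either an answer outside $J$ has been received, or $\hat u\notin\operatorname{span}\mathcal S$.*

## 5 Learning an optimal commitment by covering candidates

When $n$ is large, we cannot afford one round per action. We instead measure progress on the set of strategies that could be optimal. On a face of $\Delta_m$ with $d$ vertices, this set has size $2^{O(d^2L)}$, whatever the value of $n$.

### 5.1 `Learn-By-Covering`

To *probe* $q$ is to evaluate both $a(q)$ and $\texttt{Oracle}(q)$. A strategy is *covered* if it lies in the convex hull of probed points that all have the same value of $a$. Covered strategies can be discarded.

**Lemma 5.1.** *If $x$ is covered, then $u_\ell(q)\ge u_\ell(x)$ for some probed point $q$.*

For $S\subseteq[m]$ with $|S|=d$, let $\Delta_S$ be the face of $\Delta_m$ supported on $S$. Let $X_S$ be the set of points of $\Delta_S$ that are $[n]$-vertices in at least one game. By Lemma C.1(c), $|X_S|\le2^d4^{d^2L}$.

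> **Algorithm 4** (`Learn-By-Covering`). Set $r\gets2^{\lceil b/4\rceil}$. For all $S$ in parallel, apply `Cover` to the set $U$ of uncovered points of $X_S$, until $U$ is empty. Return the best probed point.

Each call to `Cover` takes two rounds and divides $|U|$ by at least $r$. This gives our second theorem.

**Theorem 5.2.** *For every integer $b\ge1$, Algorithm 4 deterministically returns an optimal commitment using $2^b(m+n)\Phi\,(dL)^{O(d)}$ samples in $O(\lceil d^2L/b\rceil)$ rounds.*

### 5.2 `Cover`

Probing random points of $U$ is not enough, since $U$ may be in convex position. We probe *reflections* $2x-y$ instead. Their convex hull captures most of any distribution.

**Lemma 5.3.** *Let $k\ge2$, and let $x_0,\dots,x_k$ be independent draws from a distribution on $\Delta_S$. Then*
$$\Pr\big[x_0\notin\operatorname{conv}\{2x_i-x_{i'}:i,i'\in[k],\ i\ne i'\}\big]<3^d/k.$$

The reflections must also receive a common answer. This holds within each of a few classes.

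**Lemma 5.4.** *In every game, $X_S$ can be partitioned into at most $D:=\binom{n+\lfloor d/2\rfloor}{n}(dL)^{O(d)}$ classes with the following property. For $x,y$ in the same class, $2x-y\in\Delta_S$, and $a(2x-y)$ depends only on the class.*

The classes depend on the unknown game. The first round of `Cover` finds a game that agrees with the true one on almost all reflections. The second round probes reflections within the classes of that game. The proof of the next lemma specifies both batches.

**Lemma 5.5.** *For every $U\subseteq X_S$, a deterministic two-round procedure with $O(dnL\,9^dr^4D)$ probes leaves at most $|U|/r$ points of $U$ uncovered.*

## 6 Lower bounds on the number of rounds

Our hard games hide a point $\theta$ inside $T$ nested cubes in dimension $k$. The actions that describe a cube are visible only near the previous cube. Additional actions let $L$-bit payoffs encode numbers with $\Theta(dL)$ bits.

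Let $d\ge5$, $g:=\lfloor d/5\rfloor$, $\ell:=\lfloor L/4\rfloor$ and $M:=2^\ell$. Take positive integers $k,T,\beta$ with
$$T\beta\le g\ell,\qquad g+k+1\le m,\qquad 2g+2kT+1\le n,\tag{1}$$
and in this section let $N:=2^\beta$. The secret is a point $\theta\in[0,1)^k$ whose coordinates have $T$ digits in base $N$. Let $\theta^t$ be its truncation to $t$ digits.

Write the leader's probabilities as $y_0,\dots,y_g,x_1,\dots,x_k$. Any further leader's actions are copies of the first one and are counted in $y_0$. For $\alpha=\sum_{i=1}^g\alpha_iM^{-i}$ with base-$M$ digits $\alpha_i$, let $\langle\alpha\rangle:=\sum_{i=1}^g\alpha_iy_i$. The follower has the following actions, given by their expected payoffs:

- a *prize* action with payoff $0$;
- *guard* actions with payoffs $\pm8g(My_i-y_{i-1})$, for $i\in[g]$;
- *level-$t$* actions with payoffs $\frac1t(\langle\theta_i^t\rangle-x_i)$ and $\frac1t(x_i-\langle\theta^t_i\rangle-\langle N^{-t}\rangle)$, for $t\in[T]$ and $i\in[k]$;
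- padding actions with constant payoffs $-1,-2,\dots$, for a total of $n$ actions.

The leader gets $1$ from the prize and $0$ otherwise. Ties among other actions are broken by index. The follower's payoffs are then rescaled to $[0,1]$.

Define
$$\delta_t(p):=\max_{i\in[k]}\max\{\theta_i^ty_0-x_i,\ x_i-(\theta_i^t+N^{-t})y_0\}.$$
We call $p$ *close to $\theta^t$* if $y_0>0$ and $\delta_t(p)\le3TN^{-t}y_0$.

**Lemma 6.1.** *If the prize or an action of level greater than $t$ is a best response to $p$, then $p$ is close to $\theta^t$. For every secret, the prize is a best response to some strategy. For every strategy, it is a best response under at most $2^k$ secrets.*

Counting the possible outcomes of a round gives the following bounds.

**Theorem 6.2.** *There are absolute constants $c,C>0$ such that the following holds for $L\ge30\log n$. Suppose that an algorithm with at most $R\ge1$ rounds and $Q\ge2$ samples finds an optimal commitment with probability at least $1/2$ in every game. Then:*

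*(i) $R\ge c\,dL/\log(dQ)$.*

*(ii) If $d\ge5$, then $\log Q\ge k\,\big(c\,dL/R-C\log(2R)\big)$ for every integer $k$ with $1\le k\le\min\{d/2,\ n/(10R)\}$.*

Combining the three theorems determines the trade-off in three regimes.

**Corollary 6.3.** *There is an absolute constant $C_0$ such that the following holds for $L\ge30\log n$.*

*(a) If $n\le m$ and $C_0(\Phi+(mnL)^2)\le Q\le2^L$, then $R^*(Q)=\Theta(nL/\log Q)$.*

*(b) If $d$ is fixed and $Q\ge(m+n)^2\Phi\,(dL)^{C_0d}$, then $R^*(Q)=\Theta(\lceil L/\log Q\rceil)$, with constants depending on $d$.*

*(c) If $n\ge(mL)^{C_0}$ and $Q\ge n^{1+3m/4}$, then $R^*(Q)=\Theta(\lceil m^2L/\log Q\rceil)$.*

The threshold on $Q$ in (c) is below the sample bound of Bacchiocchi et al.

Two questions remain open. First, outside these regimes our bounds need not match: even for large budgets, they can differ by a factor of order $d$. Second, our algorithms enumerate finite sets of size exponential in $L$. Unlike Bacchiocchi et al., we do not claim polynomial running time for fixed $d$.

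# Appendix

Appendix A discusses related works and the origin of our tools. Appendix B proves the results of Sections 4–6. Appendix C contains two technical lemmas.

## A Related Works

**Learning in Stackelberg games.** The closest work is that of Bacchiocchi et al. (2024), whose model we adopt. Finding hyperplanes by binary search goes back to Letchford et al. (2009). Peng et al. (2019) certify regions by checking vertices, and show that exponentially many samples are necessary when both $m$ and $n$ grow. Checking a vertex through a nearby point is an idea of Bacchiocchi et al. Goldberg and Marmolejo-Cossío (2018) learn convex partitions approximately when $m$ or $n$ is fixed.

**Learning with queries.** `Attach` combines coordinatewise recovery of a halfspace (Lowd and Meek, 2005) with a random perturbation in the spirit of Lee et al. (2018). `Calibrate` is a form of halving (Littlestone, 1988). `Cover` follows the sample-and-infer scheme of Kane et al. (2017), and its first round is an Occam argument (Blumer et al., 1987). Lemma 5.3 adapts the packing argument of Danzer and Grünbaum (1962). The classes in Lemma 5.4 are a discrete version of Macbeath regions.

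**Limited adaptivity.** Revealing a maximum of linear functions one level at a time is the standard approach to lower bounds in parallel convex optimization (Nemirovski, 1994; Diakonikolas and Guzmán, 2018). Nested cubes are also classical there. Section 6 realizes these ideas with $n$ actions and $L$-bit payoffs. Black et al. (2025) study rounds for learning partitions of a finite set.

## B Omitted Proofs

### B.1 Proofs omitted from `Learn-By-Attaching`

**Proof of Lemma 4.1.** Let $\{j,k\}$ be confirmed by points $q,q'$ with answers $j,k$. Both $w_{jk}$ and $\hat u_j-\hat u_k$ belong to $\mathcal W$, are positive at $q$, and are negative at $q'$. Only one hyperplane separates $q$ from $q'$, so the two vectors are positive multiples of each other.

Let $p$ be generic, and let $j$ maximize $u_j\cdot p$ over $J$. Suppose that $\hat u$ does not predict $j$ at $p$. Take a past sample $x$ with answer $j$. Move $p$ within its chamber so that $[x,p]$ crosses hyperplanes one at a time. Along this segment, the prediction changes from $j$ to some $k$. The pair $\{j,k\}$ is then adjacent, hence confirmed. By linearity $(\hat u_j-\hat u_k)\cdot p<0$, so $w_{jk}\cdot p<0$, a contradiction.

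The two families of regions thus agree at all generic points. Each region in either family contains a chamber, so it is the closure of its generic points. This proves the first claim.

For a confirmed pair, $\mathcal P_j$ and $\mathcal P_k$ are full-dimensional and meet in dimension $m-2$. There are at most $n-1$ such pairs if $m=2$, and at most $3n$ if $m=3$, by planarity. In both cases $\Phi=n$. If $m\ge4$, then $\Phi\ge\binom{n+1}{2}$. ∎

**Proof of Theorem 4.2.** There are at most $n-1$ calls to `Attach`. By Lemma 4.3, all of them succeed with probability at least $1-\zeta$. Assume that they do.

*Correctness.* In Rule 3, all regions $\mathcal P_j$ are known by Lemma 4.1, so the output is optimal. In Rule 5, $f=f_J$ at every $J$-vertex, since all are marked. The function $f$ is convex, $f\ge f_J$, and $f_J$ is linear on each $\mathcal P^J_j$. Hence $f=f_J$ on $\Delta_m$. By Lemma C.1(a), the $J$-vertices are then the $[n]$-vertices, and one of them is optimal.

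*Cost of `Calibrate`.* Initially $\mathcal S=\{0\}$. After `Attach`, every hypothesis extends an earlier one by a single vector. This vector equals that of its tree neighbor plus a multiple of $\rho$, and at most $|\mathbb F|^2\le16^L$ multiples of $\rho$ lie in $\mathcal W$. So `Attach` multiplies $|\mathcal S|$ by at most $16^L$ and raises $\dim\operatorname{span}\mathcal S$ by at most one. All other steps only remove hypotheses.

By Lemma 4.4, each iteration that calls `Calibrate` either lowers this dimension or is followed by `Attach`. There are therefore at most $2n$ calls. Their non-final rounds number at most $4nL/b$ in total, because $\mathcal S$ is never empty. Each round has at most $2^{b+1}$ samples.

*Number of marked vertices.* Let $J'\ne[n]$ be the last value of $J$ for which Rule 4 or 5 runs. Suppose that $v$ was marked for some $J\subseteq J'$. With $E_J$ as in Lemma C.1, the point $(v,f(v))$ is a vertex of $E_J$ and lies in $E_{J'}\subseteq E_J$. So it is a vertex of $E_{J'}$. By Lemma C.1(b), at most $2\Phi$ points are ever marked, and Rule 5 uses at most $2\Phi$ samples.

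*Number of iterations.* Call an iteration *disruptive* if it calls a subroutine or receives an answer outside $J$. By the counts above, there are $O(n)$ disruptive iterations. The other iterations leave $J$ and $\hat u$ unchanged; for Rule 4, this follows from Lemma 4.1.

A non-disruptive iteration with a full batch confirms or marks $h$ new objects. There are at most $5\Phi/h\le5n$ of these. Each maximal run of non-disruptive iterations has at most one partial batch for Rule 2 and one for Rule 4. So there are $O(n)$ iterations in all.

The batches use $O(nh)=O(\Phi)$ samples, since $\Phi\ge n$. Adding the costs of `Attach` and `Calibrate` gives the stated bounds. ∎

### B.2 Proofs omitted from `Attach` and `Calibrate`

**Proof of Lemma 4.3.** Call the vectors $u_i-u_{i'}$ with $i\ne i'$ *true normals*. Their entries lie in $[-1,1]$ and have denominators below $2^{2L}$.

*The good event.* For non-parallel true normals $w,w'$ and a generic point $z$, let
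$$h_z(w,w'):=w'-\frac{w'\cdot z}{w\cdot z}\,w .$$
Some $2\times2$ minor of the matrix $(w,w')$ has absolute value at least $2^{-8L}$. It equals the corresponding minor of $(w,h_z)$, so $\|h_z\|_\infty\ge2^{-8L-1}=2N\gamma$. The same bound holds for $\|w\|_\infty$.

If a vector $v$ has $|v_i|\ge2N\gamma$, then, given the other coordinates of $\xi$, at most one value of $\xi_i$ makes $|v\cdot\xi|<\gamma$. Apply this to all true normals and to all vectors $h_z(w,w')$, where $z$ is either of the two input points. Up to sign, there are at most $n^4$ such vectors. So, with probability at least $1-n^4/N\ge1-\zeta/n$, all of them satisfy $|v\cdot\xi|\ge\gamma$. Assume this event.

*The search along the ray.* Every true normal $w$ satisfies
$$|t_0\,w\cdot\xi|<2^{-B}\le|w\cdot x|\le1<|t_s\,w\cdot\xi|.$$
The answers at $t_0$ and $t_s$ are therefore $a(x)$ and $a(\xi)$. Exactly one of them is in $J$. Step 3 succeeds by always keeping a subinterval whose endpoints have this property.

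*The oracle near the crossing.* Put $w:=w_{jk}$, $z:=x+t\xi$ and $z':=x+t'\xi$. Since $w\cdot z>0>w\cdot z'$, there is $t^*\in(t,t')$ such that $z^*:=x+t^*\xi$ lies on $w^\perp$. Let $w'$ be a true normal not parallel to $w$. Using $h_x(w,w')\cdot x=0$, we get
$$|w'\cdot z^*|=|h_x(w,w')\cdot z^*|=t^*|h_x(w,w')\cdot\xi|\ge t\gamma.$$
So $w'$ has constant sign on the open $\ell_1$-ball of radius $t\gamma$ around $z^*$. This ball contains $z$ and $z'$, since both are within distance $2m\varepsilon t=2^{-14L-3}\,t\gamma/2$ of $z^*$. Consequently, for positive $p$ in the ball, $a(p)=j$ if $w\cdot p>0$, and $a(p)=k$ if $w\cdot p<0$.

For $\|v\|_1=1$, the point $z+t\gamma v/2$ lies in the ball. It is positive because $z\ge t\mathbf 1$. Since $0<w\cdot z\le2^{-14L-3}\,t\gamma/2$, we obtain
$$w\cdot v\ge0\ \Rightarrow\ \operatorname{sg}(v)=+,\qquad w\cdot v\le-2^{-14L-2}\ \Rightarrow\ \operatorname{sg}(v)=-.\tag{2}$$

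*Recovering the direction.* Nonzero entries of $w$ have absolute value at least $2^{-2L}$. By (2), Step 4 finds a pair $(g,\sigma)$, and $\sigma w_g>0$. Each ratio $w_i/|w_g|$ lies in $\mathcal R$, whose elements are at least $2^{-8L}$ apart. For the direction $v$ used in Step 5,
$$w\cdot v=\frac{|w_g|\,\big(w_i/|w_g|-\tau\big)}{1+|\tau|},\qquad|w\cdot v|\ge2^{-2L}\,2^{-8L-1}\,2^{-4L-1}=2^{-14L-2}.$$
By (2), every comparison is correct. Hence $\rho=w/|w_g|$.

*Cost.* A $2^b$-ary search among $s$ values takes $O(\lceil(\log s)/b\rceil)$ rounds of $O(2^b)$ samples. In Step 3, $\log s=O(L+\log(mn/\zeta))$. Step 5 runs $m-1$ searches with $\log|\mathcal R|=O(L)$. The stated bounds follow, using $\log n\le2mL$. ∎

**Proof of Lemma 4.4.** Assume that all answers lie in $J$. By convexity, the oracle answers $j$ exactly on $I_0,\dots,I_{\kappa^*}$ for some $\kappa^*<s$. Likewise, each $\hat v\in\mathcal S$ predicts $j$ exactly on $I_0,\dots,I_{\kappa(\hat v)}$. Here $\kappa(\hat v)<s$, since $\hat v$ is correct at $y$.

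If $\kappa^*$ is not selected, then every surviving hypothesis has $\kappa(\hat v)$ strictly on the same side of each selected value as $\kappa^*$. By the choice of ranks, at most $|\mathcal S|/2^b$ hypotheses do.

If $\kappa^*$ is selected, the procedure returns. Let $k$ be the answer on $I_{\kappa^*+1}$, and let $z$ be the point between $I_{\kappa^*}$ and $I_{\kappa^*+1}$. For each survivor, $\hat v_j-\hat v_k\in\mathcal W$ changes sign between these two intervals. Thus all survivors satisfy the linear equation $(\hat v_j-\hat v_k)\cdot z=0$. On the other hand, $\hat u$ predicts $j$ at both $x$ and $y$, so $(\hat u_j-\hat u_k)\cdot z>0$. ∎

### B.3 Proofs omitted from `Learn-By-Covering` and `Cover`

**Proof of Lemma 5.1.** Write $x=\sum_i\lambda_iq_i$ as a convex combination of probed points, with $\lambda_i>0$ and $a(q_i)=j$. Then $x\in\mathcal P_j$. Let $k=\texttt{Oracle}(x)$. The numbers $(u_j-u_k)\cdot q_i$ are nonnegative and have weighted sum zero. So $k$ is a best response to every $q_i$. Ties favor the leader, hence $\sum_i\lambda_iu_\ell(q_i)\ge c_k\cdot x=u_\ell(x)$. ∎

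**Proof of Theorem 5.2.** By Lemma C.1, some $X_S$ contains an optimal commitment. By Lemma 5.5, every $X_S$ is covered after at most $1+\log|X_S|/\log r=O(\lceil d^2L/b\rceil)$ calls. Lemma 5.1 then shows that the output is optimal.

Since $r^4=O(2^b)$, each face uses $2^bn\binom{n+\lfloor d/2\rfloor}{n}(dL)^{O(d)}$ samples. If $m\le n$, there is one face, and the binomial coefficient is at most $2\Phi$. If $n<m$, it is at most $4^d$, and the number of faces is $\binom mn\le m2^n\Phi$. The last inequality follows from $\Phi\ge(m/2)^{n-1}/(n-1)!$. ∎

**Proof of Lemma 5.3.** Fix the $k+1$ points. Let $K$ be their convex hull, and let $K_i$ be the convex hull of those with index other than $i$. Since $x=\frac23(2x-y)+\frac13(2y-x)$, the convex hull of the reflections of the latter points is $2K_i-K_i$. Call $i$ *bad* if $x_i\notin2K_i-K_i$.

For a bad index $i$, separation gives an affine function $\psi$ with $\psi(x_i)>2\max_{K_i}\psi-\min_{K_i}\psi$. Normalize it so that $\min_{K_i}\psi=0$ and $\psi(x_i)=1$. Then $\psi<1/2$ on $K_i$, and $0\le\psi\le1$ on $K$. So $\psi\ge2/3$ on $\frac23x_i+\frac13K$, while $\psi<2/3$ on $\frac23x_{i'}+\frac13K$ for all $i'\ne i$.

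The bad indices thus give disjoint subsets of $K$, each with a fraction $3^{-\dim K}$ of its volume. There are at most $3^{d-1}$ of them. By symmetry, index $0$ is bad with probability at most $3^{d-1}/(k+1)$. ∎

**Proof of Lemma 5.4.** The bounded faces of the epigraph of $f$ over $\Delta_S$ project to *cells* that subdivide $\Delta_S$. On the relative interior of a cell, the set of best responses is constant, and hence so is $a$.

As in the proof of Lemma C.1(b), the cells correspond to faces of a $d$-polytope with at most $n+d$ facets. Every chain of cells is a subset of a complete flag. By the flag bound in Appendix C, there are at most $2^{d+1}d!\binom{n+\lfloor d/2\rfloor}{n}$ chains.

Give each cell a center, namely the average of a maximal affinely independent set of its vertices. These centers define a barycentric subdivision. Each point of $\Delta_S$ is uniquely a convex combination, with positive coefficients, of the centers of a chain. Every such combination lies in the relative interior of the largest cell of the chain.

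By Cramer's rule, the centers and the points of $X_S$ have bit-complexity $(dL)^{O(1)}$. So do the coefficients of the points of $X_S$. Each coefficient therefore lies in one of $(dL)^{O(1)}$ intervals of the form $(2^{-i-1},2^{-i}]$.

Put two points in the same class if they have the same chain and their corresponding coefficients lie in the same intervals. A chain has at most $d$ cells, so there are at most $D$ classes. For $x,y$ in one class, all coefficients of $2x-y$ are positive. Hence $2x-y$ lies in the relative interior of the largest cell of their chain. ∎

**Proof of Lemma 5.5.** Let $\mathcal A$ be the set of possible restrictions of $a$ to $\Delta_S$. Each is determined by a $d\times n$ payoff matrix and an ordering of the actions. So $|\mathcal A|\le4^{dnL}n!\le2^H$, where $H:=4dnL$. Set $k:=4r3^d$ and $\varepsilon:=1/(16r^2k^2D)$.

*First round.* Define the distance between two functions in $\mathcal A$ as the fraction of pairs $(x,y)\in U^2$ such that $2x-y\in\Delta_S$ and the functions differ there. Draw $\lceil2H/\varepsilon\rceil$ uniform pairs. They fail to distinguish two given functions at distance above $\varepsilon$ with probability at most $e^{-2H}$. By a union bound, some list of this length distinguishes all such functions.

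Probe the reflections of that list that lie in $\Delta_S$. Then choose a game whose function $\hat a$ matches the observed values of $a$. Its distance from $a$ is at most $\varepsilon$.

*Second round.* Partition $U$ using Lemma 5.4 for the chosen game. A *trial* draws $k$ independent uniform points from each nonempty class and probes their reflections within that class.

Fix any $a\in\mathcal A$ within distance $\varepsilon$ of $\hat a$. For a class $G$, let $\mu_G:=|G|/|U|$. Let $\varepsilon_G$ be the fraction of pairs in $U^2$ that lie in $G^2$ and on whose reflection $a\ne\hat a$. Then $\sum_G\varepsilon_G\le\varepsilon$.

The reflections drawn in $G$ all have the same answer, except with probability at most $k^2\varepsilon_G/\mu_G^2$. By Lemma 5.3, the expected uncovered fraction of $U$ after one trial is less than
$$\frac{3^d}{k}+\sum_G\min\Big\{\mu_G,\frac{k^2\varepsilon_G}{\mu_G}\Big\}\le\frac{3^d}k+k\sum_G\sqrt{\varepsilon_G}\le\frac{3^d}k+k\sqrt{D\varepsilon}=\frac1{2r}.$$
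By Markov's inequality, a trial leaves more than $|U|/r$ points uncovered with probability less than $1/2$. So $H$ independent trials all fail with probability less than $2^{-H}$. By a union bound, some fixed list of $H$ trials works for every such $a$. Probe that list.

Both lists can be found by finite search, without any samples. The number of probes is $O(H/\varepsilon+HDk^2)=O(H9^dr^4D)$. ∎

### B.4 Proofs omitted from Section 6

**Proof of Lemma 6.1.** We use the payoffs before rescaling. Fix $p$. Let $f$ be the best payoff at $p$, let $\phi_t$ be the best level-$t$ payoff, and let $\Gamma:=\max_{i\in[g]}|My_i-y_{i-1}|$. The guards give $f\ge8g\Gamma\ge0$.

By induction, $|y_i-M^{-i}y_0|\le\Gamma/(M-1)$. Hence $|\langle\alpha\rangle-\alpha y_0|\le g\Gamma$, and
$$|t\phi_t-\delta_t|\le2g\Gamma\le f/4,\qquad\text{so}\qquad\delta_t\le(t+\tfrac14)f.\tag{3}$$
For $s>t$, the cubes are nested, which gives $\delta_s\le\delta_t+N^{-t}y_0$. If a level-$s$ action is a best response, then (3) yields
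$$sf\le\delta_s+f/4\le(t+\tfrac12)f+N^{-t}y_0 .$$
Thus $f\le2N^{-t}y_0$. This also holds if the prize is a best response, since then $f=0$. In both cases, (3) gives $\delta_t\le3TN^{-t}y_0$. If $y_0$ were $0$, we would get $\Gamma=0$ and $\delta_t\le0$, forcing $p=0$. So $p$ is close to $\theta^t$.

At the strategy with $y_i=M^{-i}y_0$ and $x=\theta y_0$, all payoffs are nonpositive, so the prize is a best response. Conversely, if the prize is a best response, then $y_0>0$ and $\delta_T\le0$. This leaves at most two values for each $\theta_i$. ∎

**Proof of Theorem 6.2.** First let $d\ge5$.

*The games are admissible.* The follower's payoff vectors are distinct. Their entries have absolute value at most $8nM$ and denominator at most $n$. The map $z\mapsto(z+8nM)/(16nM)$ preserves best responses and gives fractions in $[0,1]$ with denominator at most $16n^2M$. These take at most $10+4\log n+L/2\le L$ bits.

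*Outcomes of one round.* Fix a batch of at most $Q$ strategies. For each $t\ge1$, a strategy is close to at most $(6T+2)^k\le(8T)^k$ values of $\theta^t$.

Given $\theta$, let $t$ be the largest index such that some strategy in the batch is close to $\theta^t$, or $0$ if there is none. The pair $(t,\theta^t)$ takes at most $1+QT(8T)^k$ values. If $t=T$, it determines all answers. Otherwise, by Lemma 6.1, all best responses in the batch are guards or have level at most $t+1$. The answers are then determined by $\theta^{t+1}$. So each pair $(t,\theta^t)$ gives at most $Z:=N^k$ answer vectors.

If $k=1$ and $\beta=\ell$, we may take $Z:=2Q+1$ instead. In this case, the next digit of $\theta$ enters only the two level-$(t+1)$ payoffs, and it enters them linearly. As the digit increases, the winner among the guards and the first $t+1$ levels changes at most twice at each strategy.

*Counting.* Draw $\theta$ uniformly. We can fix the algorithm's randomness so that it succeeds on at least half of the secrets. By Lemma 6.1, each sequence of answers leads to success on at most $2^k$ secrets. Therefore
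$$N^{kT}\le2^{k+1}\big[(1+QT(8T)^k)\,Z\big]^R.\tag{4}$$

For (i), take $k=1$, $T=g$ and $\beta=\ell$, which satisfy (1). Then (4) gives $2^{g\ell}\le(dQ)^{O(R)}$, and $g\ell=\Omega(dL)$.

For (ii), take $T=2R$ and $\beta=\lfloor g\ell/(2R)\rfloor$. If $\beta=0$, the claim is trivial for suitable constants. Otherwise (1) holds, since $g+k+1\le7d/10+1\le m$ and $2g+4kR+1\le4n/5+1\le n$. Taking $R$-th roots in (4) with $Z=N^k$ gives $N^k\le2^{k+2}QT(8T)^k$. So $\log Q\ge k\beta-O(k\log(2R))$, as required.

*Part (i) for $d\le4$.* Let $\theta\in\{1/M,2/M,\dots,1\}$. Give the follower two actions with payoffs $0$ and $p_1-\theta$, together with padding actions. The map $z\mapsto(z+n)/(2n)$ makes these payoffs admissible. The leader gets $p_1$ under the first action and $0$ otherwise. A commitment is then optimal exactly when $p_1=\theta$. A round has at most $Q+1$ outcomes, so $(Q+1)^R\ge M/2$. ∎

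**Proof of Corollary 6.3.** The lower bounds in (a) and (b) follow from Theorem 6.2(i), since $Q\ge d$.

For the upper bound in (a), apply Theorem 4.2 with $\zeta=1/2$ and $b=\lfloor\frac12\log(Q/C_0)\rfloor=\Theta(\log Q)$. Stop the algorithm if it exceeds the bounds of that theorem. It uses $O(Q/C_0)$ samples, which is at most $Q$ for large $C_0$. The round bound follows from $\log(mn)\le\log Q\le L$.

For the upper bounds in (b) and (c), write the sample bound of Theorem 5.2 as $2^bA$. It suffices to show that $Q/A\ge Q^{\Omega(1)}$ and to take $b=\lfloor\log(Q/A)\rfloor$. In (b), $A$ is polynomial in $(m+n)L$, and $Q/A\ge(m+n)L$ for large $C_0$. In (c), $\Phi\le(2n)^{m/2}$, so $A\le n^{1+5m/8}\le Q^{9/10}$ for large $C_0$.

It remains to prove the lower bound in (c). For $m\le4$, use Theorem 6.2(i). For $m\ge5$, let $c':=\min\{1,c/(4C)\}$ and suppose that $R\le c'm^2L/\log Q$. Since $Q\ge(mL)^m$, we have $R\le c'mL/\log(mL)$. Hence $k=\lfloor m/2\rfloor$ is allowed in Theorem 6.2(ii), and $C\log(2R)\le c\,mL/(2R)$. That theorem gives $\log Q\ge c\,m^2L/(6R)$. In either case, $R=\Omega(m^2L/\log Q)$. ∎

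## C Additional Technical Lemmas

We use two published results in their dual form. A $k$-dimensional polytope with at most $N$ facets has at most
$$2\binom{N-\lceil k/2\rceil}{\lfloor k/2\rfloor}\ \text{ vertices}\qquad\text{and at most}\qquad 2\,k!\binom{N-\lceil k/2\rceil}{\lfloor k/2\rfloor}\ \text{ complete flags.}$$
A complete flag is a maximal chain of nonempty proper faces. The first bound is the Upper Bound Theorem (McMullen, 1970). The second holds because the cyclic polytope, which is simplicial, maximizes the cd-index and hence all flag numbers (Billera and Ehrenborg, 2000).

**Lemma C.1.** *Let $E_J:=\{(p,t):p\in\Delta_m,\ t\ge f_J(p)\}$.*

*(a) The $J$-vertices are the projections of the vertices of $E_J$. Some $[n]$-vertex is an optimal commitment.*

*(b) If $|J|<n$, there are at most $2\Phi$ $J$-vertices.*

*(c) An $[n]$-vertex has support of some size $k\le d$. It is determined by its support and a $k\times k$ submatrix of the follower's payoffs.*

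*Proof.* (a) Each nonempty $\mathcal P_j^J$ is the projection of the face $t=u_j\cdot p$ of $E_J$, and every vertex of $E_J$ lies on such a face. Now let $j$ be the response to an optimal commitment. Then $c_j\cdot p$ is maximized over $\mathcal P_j$ at a vertex $v$, and $u_\ell(v)\ge c_j\cdot v$. So $v$ is optimal.

(b) Intersect the cone $\{(p,t):p\ge0,\ t\ge u_j\cdot p\ \ \forall j\in J\}$ with the hyperplane $\sum_ip_i+t=1$. The result is an $m$-polytope with at most $m+|J|$ facets. The map $(p,t)\mapsto(p,t)/(1+t)$ sends the bounded faces of $E_J$ to distinct faces of this polytope and preserves inclusion. Apply the vertex bound with $N=m+n-1$.

(c) On a support of size $k$, a vertex $(p,t)$ has $k+1$ coordinates. It is the unique solution of $\sum_ip_i=1$ and $k$ equations of the form $t=u_j\cdot p$. In particular, $k\le n$. ∎

**Lemma C.2.** *There is $B=(mL)^{O(1)}$ such that every chamber contains a representative $x\in\Delta_m$ of bit-complexity at most $B$ with $|w\cdot x|\ge2^{-B}$ for all $w\in\mathcal W$.*

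*Proof.* The closure of a chamber is an $(m-1)$-dimensional polytope. By Cramer's rule, its vertices have bit-complexity $(mL)^{O(1)}$. Let $x$ be the average of $m$ affinely independent vertices. Then $x$ lies in the chamber, and each $w\cdot x$ is a nonzero rational of bit-complexity $(mL)^{O(1)}$. ∎
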